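# Barzilai–Borwein conjugate gradient iterates on convex functions: a non-convergent example, and doubly exponential length bounds for gradient-related directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the convergence theorem for the non-monotone Barzilai–Borwein conjugate gradient method of Fathi Hafshejani, Gaur, Hossain and Benkoczi can be strengthened. We consider convex functions on $\mathbb R^n$ with a Lipschitz gradient and a bounded level set. For every memory $N\ge2$, we construct such a function on which the iterates do not converge. If the line search is made monotone, or the step size is capped, we prove that they converge along a path of length at most $2^{2^{O(n)}}$ times the diameter of the level set. Under the monotone Armijo condition this bound holds for all gradient-related directions, and we show that doubly exponential growth is unavoidable in that class. For the conjugate gradient direction itself, we prove an exponential lower bound when the Armijo constant is below $1/2$. Both lower bounds use step sizes that pass the Armijo test but are not generated by the Barzilai–Borwein formula.

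## 1 Introduction

We consider the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is convex and continuously differentiable. A line search method generates points $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and the method stops only if $g_k=0$. Fathi Hafshejani et al. [1] proposed the conjugate gradient (CG) direction
$$d_0=-g_0,\qquad d_k=-g_k+\omega\frac{\|g_k\|}{\|d_{k-1}\|}d_{k-1},\qquad \omega\in(0,1).\tag{1}$$

The usual test for a step size is the Armijo condition
$$f_{k+1}\le f_k+\gamma\alpha_kg_k^Td_k,\qquad\gamma\in(0,1).\tag{2}$$
Grippo et al. [2] replaced $f_k$ by a maximum of recent values. Ahookhosh et al. [3] combined the two tests:
$$f_{k+1}\le R_k+\gamma\alpha_kg_k^Td_k,\qquad R_k=\eta_k\max_{0\le j\le\min\{k,N\}}f_{k-j}+(1-\eta_k)f_k.\tag{3}$$
The method of [1] uses (3) with a trigonometric weight $\eta_k\in[0.01,0.96]$. It backtracks from a convex combination [4] of the two Barzilai–Borwein (BB) step sizes [5], on which it places no upper bound. The convergence theorem of [1] states that $\|g_k\|\to0$.

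Convergence of the points $x_k$ is a stronger property. For convex $f$, it holds for steepest descent with bounded Armijo steps [6], but it can fail with exact line search [7]. Manselli and Pucci [8] bounded the length of steepest descent curves. Their method extends to self-contracted sequences, in which the distance to each later point is non-increasing [9]. For gradient descent with short steps it gives a length factor $2^{O(n\log n)}$ [10]. For general gradient-related directions, Absil et al. [11] proved convergence when $f$ is analytic. Later results, including recent non-monotone ones [12], assume a Kurdyka–Łojasiewicz (KL) inequality.

These results leave three issues unresolved for the method of [1].

- The direction (1) is not a negative gradient, so the arguments of [6, 8–10] do not apply. Smooth convex functions need not satisfy the KL inequality either [13]. We prove a length bound that needs neither self-contractedness nor this inequality.
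- The BB step size can be arbitrarily large, and (3) accepts steps that (2) rejects. We show that these two features together can destroy convergence when $N\ge2$, while removing either one restores it.
- The effect of the dimension on a possible length bound is unknown. For gradient-related directions under (2), we show that the worst case is $2^{2^{\Theta(n)}}$ times the diameter of the level set.

To our knowledge, finite length for this class of directions on general convex functions is new, and so is the doubly exponential lower bound. Section 2 states the convergence result and Section 3 states the examples. The proofs are in Appendices A and B.

## 2 An improved convergence theorem

This section gives the assumptions, the length bound, and the geometric lemma behind it. The method is stated as Algorithm 1 in Appendix A, with an optional cap $\bar\alpha$ on the step size. The method of [1] is the case $\bar\alpha=\infty$.

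### 2.1 Search directions and assumptions

Directions are *gradient-related* if there are constants $0<c_1\le c_2$ such that
$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad\|d_k\|\le c_2\|g_k\|.\tag{4}$$
The direction (1) satisfies
$$\|d_k+g_k\|\le\omega\|g_k\|,\tag{5}$$
which implies (4) with $c_1=1-\omega$ and $c_2=1+\omega$. The analysis in [1] uses the direction only through (4). We make the following assumptions.

**H1** The level set $\mathcal L(x_0)=\{x:f(x)\le f(x_0)\}$ has finite diameter $D$.

**H2** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$.

**H3** The function $f$ is convex.

The next lemma is the step size bound of [1], adapted to these assumptions.

**Lemma 2.1.** *Under H2 and H3, the step sizes of Algorithm 1 are bounded below by a constant $\underline\alpha>0$.*

### 2.2 Length of the path

**Theorem 2.2.** *Let H1 and H3 hold, and let the directions satisfy (4). Suppose that one of the following holds.*

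*(i) Every step satisfies (2).*

*(ii) H2 holds, every step satisfies (3) with $\eta_k\in[0,1]$, and $0<\underline\alpha\le\alpha_k\le\bar\alpha<\infty$.*

*Then*
$$\sum_k\|x_{k+1}-x_k\|\le\left(2^{13}/c\right)^{6^n}D.\tag{6}$$
*In case (i), $c=\gamma c_1/c_2$. In case (ii), $c\in(0,1]$ depends only on $\gamma,c_1,c_2,N,L,\underline\alpha,\bar\alpha$.*

**Corollary 2.3.** *Let H1–H3 hold. If $N=0$ or $\bar\alpha<\infty$, then Algorithm 1 satisfies $\sum_k\|g_k\|<\infty$, and its iterates converge to a minimizer.*

Theorem 2.2 also covers directions $d_k=-B_kg_k$, where the $B_k$ are symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$. No relation between consecutive matrices is needed.

The theorem follows from a statement about paths in which each point is separated from all later points by a margin proportional to the next step.

**Lemma 2.4.** *Let $0<c\le1$ and $p_0,\dots,p_K\in\mathbb R^n$. Suppose that positive numbers $t_k\ge\|p_{k+1}-p_k\|$ and unit vectors $v_k$ satisfy*
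$$v_k^T(p_k-p_r)\ge ct_k\qquad(0\le k<r\le K).$$
*Then $\sum_{k<K}t_k\le(2^{13}/c)^{6^n}\max_k\|p_k-p_K\|$.*

Self-contracted sequences are the case $c=1/2$, $t_k=\|p_k-p_{k+1}\|$ and $v_k=(p_k-p_{k+1})/t_k$. We borrow from [8] the idea of integrating the progress of a path over all directions. Induction on the dimension was used by Stepanov and Teplitskaya [14] for self-contracted curves in an arbitrary norm.

## 3 Examples and lower bounds

In this section we show the limits of the results above. The first example concerns the method of [1] with its own trial step and weight. It includes the values $N=5$, $\gamma=10^{-4}$ and $\rho=0.75$ used there, where $\rho$ is the backtracking factor.

**Theorem 3.1.** *Let $N\ge2$ and $\bar\alpha=\infty$. For all $\omega,\gamma,\rho\in(0,1)$ and every initial trial step, there are $f:\mathbb R\to\mathbb R$ and $x_0$ satisfying H1–H3 for which Algorithm 1 accepts every trial step and its iterates have both $-1$ and $1$ as cluster points.*

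The example extends to $\mathbb R^n$ by adding the squares of the other coordinates and starting them at zero. Burdakov et al. [15] gave a one-dimensional cycle for the BB method without a line search. In Theorem 3.1 the line search is present, and the function values decrease strictly to the minimum.

The second result concerns the dimension in (6).

**Theorem 3.2.** *Fix $\omega,\gamma\in(0,1)$. In each case below and for all sufficiently large $n$, there is a $C^\infty$ function on $\mathbb R^n$ satisfying H1–H3 with $D\le4$, together with a finite run whose steps satisfy (2).*

*(a) The directions satisfy (5), and the length is at least $2^{2^{n-n_0}}$, where $n_0$ depends only on $\omega$ and $\gamma$.*

*(b) Provided $\gamma<1/2$, the directions are exactly (1), and the length is at least $\exp(an)$, where $a>0$ depends only on $\gamma$.*

The step sizes in these runs are chosen by the construction, as Theorem 2.2(i) permits. The two theorems together show that the worst-case ratio of length to $D$ under (2) and (5) is $2^{2^{\Theta(n)}}$.

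For comparison, take $\gamma=1/2$. With $d_k=-g_k$, convexity and (2) make the iterates self-contracted, so the ratio is $2^{O(n\log n)}$ [8–10]. Allowing any fixed relative error $\omega>0$ in the direction therefore adds a second exponential.

## 4 Conclusion

Under H1–H3, the conclusion $\|g_k\|\to0$ of [1] cannot be improved to convergence of the iterates when $N\ge2$. With a monotone search or a capped step size, it improves to convergence along a path of finite length. For gradient-related directions under the Armijo condition, the best length bound is doubly exponential in the dimension.

We have not settled the uncapped case $N=1$, or the gap between $2^n$ and $6^n$ in the exponents. For the particular direction (1), our lower bound is only singly exponential.

## Appendix A

### A.1 Algorithm

Put $s_k=x_k-x_{k-1}$ and $y_k=g_k-g_{k-1}$. When $s_k^Ty_k>0$, let $\alpha_k^{\rm CBB}$ be a convex combination of $s_k^Ts_k/s_k^Ty_k$ and $s_k^Ty_k/y_k^Ty_k$. Our results hold for every choice of the weights, including that of [1]. A fixed trial step is used when this formula is unavailable.

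> **Algorithm 1.** Input: $x_0$, $\ \omega,\gamma,\rho\in(0,1)$, $\ N\ge0$, $\ \alpha^{\rm init}>0$, $\ \bar\alpha\in(0,\infty]$.
>
> For $k=0,1,\dots$, while $g_k\ne0$:
>
> 1. Compute $d_k$ by (1), and set $\eta_k=0.95\sin\big(\pi\|g_k\|/(1+2\|g_k\|)\big)+0.01$.
> 2. Set $\alpha=\alpha_k^{\rm CBB}$ if $k\ge1$ and $s_k^Ty_k>0$. Otherwise set $\alpha=\alpha^{\rm init}$.
> 3. Replace $\alpha$ by $\min\{\alpha,\bar\alpha\}$, then multiply it by $\rho$ until (3) holds.
> 4. Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$.

### A.2 Convergence

We use the following consequence of H2 and H3 [16, Theorem 2.1.5]:
$$\|\nabla f(x)-\nabla f(x')\|^2\le2L\big(f(x)-f(x')-\nabla f(x')^T(x-x')\big).\tag{7}$$

**Proof of Lemma 2.1.** Adding (7) to its counterpart with $x$ and $x'$ exchanged gives $y_k^Ty_k\le Ls_k^Ty_k$. The second BB step is therefore at least $1/L$, and by Cauchy–Schwarz so is the first.

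By H2, (4) and $R_k\ge f_k$, every $\alpha\le\alpha^*:=2(1-\gamma)c_1/(Lc_2^2)$ is accepted. Hence $\alpha_k\ge\min\{\alpha^{\rm init},\bar\alpha,1/L,\rho\alpha^*\}$. ∎

For Lemma 2.4 we split the path into pieces whose vectors $v_k$ lie near a subspace, and we project each piece onto its subspace. Projection introduces an error, so the induction must allow one.

**Proof of Lemma 2.4.** A *$\theta$-chain* consists of points $p_0,\dots,p_K$ with $K\ge1$, positive numbers $t_k\ge\|p_{k+1}-p_k\|$, and vectors $v_k$ of norm at most one, such that
$$v_k^T(p_k-p_r)\ge ct_k-\theta(t_k+\dots+t_{r-1})\qquad(k<r\le K).\tag{8}$$
Its length is $\ell=\sum_{k<K}t_k$. Any set of consecutive steps forms a $\theta$-chain, which we call a subchain.

Let $P=\operatorname{conv}\{0,v_0,\dots,v_{K-1}\}$. For $w\in P$, define the progress in direction $w$ by
$$\Delta(w)=\max\sum_k\lambda_k\big(v_k^T(p_r-p_k)+ct_k\big).\tag{9}$$
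The maximum is over indices $r<K$ and weights $\lambda_k\ge0$ with $\sum\lambda_k\le1$ and $\sum\lambda_kv_k=w$. Put $\Delta=-\infty$ outside $P$, and $\Delta^+=\max\{\Delta,0\}$.

Every sum in (9) lies in $[-\ell,2\ell]$. The superlevel sets of $\Delta$ are compact, and the progress of a chain is at least that of any subchain.

Set
$$\varepsilon_i=(2^{-12}c)^{6^i},\qquad\theta_i=4^{-i}\varepsilon_i.$$
We prove the following claim by induction on $j$. A single point has zero-dimensional volume one.

*Claim. For every $\theta_j$-chain in a $j$-dimensional Euclidean space, there is a subspace $F$, of some dimension $i\le j$, whose orthogonal projection $\pi_F$ satisfies*
$$\operatorname{vol}_i\,\pi_F\{w:\Delta(w)\ge4^{-j}\varepsilon_i\ell\}\ge\varepsilon_i.\tag{10}$$

For $j=0$ there are no chains, because (8) would give $0\ge(c-\theta_0)t_0$. Let $j\ge1$. Call a subchain *flat* if, for some $m<j$, all its vectors $v_k$ are within $\theta_m/2$ of one $m$-dimensional subspace $E$.

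*Step 1: flat subchains and single steps.* Take a flat subchain of length $\ell'$, and project its points and vectors onto $E$, keeping the numbers $t_k$. The result is a $\theta_m$-chain, since $\theta_j+\theta_m/2\le\theta_m$. The induction hypothesis gives a subspace $F\subset E$ of dimension $i\le m$.

Let $w'$ have progress at least $4^{-m}\varepsilon_i\ell'$ in the projected chain. Use its maximizing index and weights in the original subchain. This gives a vector $w$ with $\pi_Ew=w'$ and progress at least
$$(4^{-m}\varepsilon_i-\theta_m/2)\ell'\ge2\cdot4^{-j}\varepsilon_i\ell'.$$
The projections of these vectors onto $F$ fill a set of volume at least $\varepsilon_i$. A single step has the same property with $i=0$, because $\Delta(v_k)\ge ct_k$.

Consequently, (10) holds with some $i<j$ for every chain in which one flat subchain or one step carries at least half of the length.

*Step 2: blocks.* Starting at the beginning of the given chain, repeatedly remove the shortest initial subchain that is not flat. Call the removed subchains *blocks*. The remainder is flat or empty. If it has length at least $\ell/2$, Step 1 proves the claim. We may therefore assume that the blocks have total length at least $\ell/2$.

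Fix a block $B$, and write $\ell_B,P_B,\Delta_B$ for its data. Since $B$ is not flat, we can successively choose $j$ of its vectors so that the $(m+1)$-st is farther than $\theta_m/2$ from the span of the first $m$. The simplex that they form with the origin gives
$$\operatorname{vol}_jP_B\ge\frac1{j!}\prod_{m<j}\frac{\theta_m}2\ge2^{-2j^2}\varepsilon_{j-1}^2.\tag{11}$$

Without its last step, $B$ is flat or empty, so Step 1 applies to $B$. It gives a subspace $F$ of dimension $i<j$ such that, with $a=4^{-j}\varepsilon_i$, the set $S=\{\Delta_B\ge a\ell_B\}$ satisfies $\operatorname{vol}_i\pi_FS\ge\varepsilon_i$.

For $w\in S$ and $q\in P_B$, mix their weights in (9) and keep the maximizing index of $w$. This gives
$$\Delta_B\big((1-\tfrac a4)w+\tfrac a4q\big)\ge(1-\tfrac a4)a\ell_B-\tfrac a4\ell_B\ge\tfrac a2\ell_B.\tag{12}$$

Since $\operatorname{vol}_i\pi_FP_B\le2^i$, some section $\Sigma$ of $P_B$ parallel to $F^\perp$ has $(j-i)$-dimensional volume at least $2^{-i}\operatorname{vol}_jP_B$. By Fubini's theorem, the set $(1-\frac a4)S+\frac a4\Sigma$ has volume at least
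$$(1-\tfrac a4)^i\varepsilon_i\,(\tfrac a4)^{j-i}\,2^{-i}\operatorname{vol}_jP_B\ge a^{j-i+1}\operatorname{vol}_jP_B.$$
Also $a^{j-i+2}\ge4^{-j(j+2)}\varepsilon_{j-1}^3$, because $j-i+2\le3\cdot6^{j-1-i}$. Combining these estimates with (11) and (12), we obtain
$$\int\Delta_B^+\,dw\ge2^{-4j^2-4j-1}\varepsilon_{j-1}^5\ell_B\ge8\varepsilon_j\ell_B.\tag{13}$$
The last inequality uses $\varepsilon_j=\varepsilon_{j-1}^6$ and $12\cdot6^{j-1}\ge4(j^2+j+1)$.

*Step 3: adding the blocks.* Fix $w$. Let $B_1,\dots,B_M$ be the blocks with positive progress in direction $w$, in their order along the chain. For $B_s$, choose a maximizing index $r_s$ and weights $\lambda_k$. Then
$$\Delta_{B_s}(w)=w^Tp_{r_s}-b_s,\qquad b_s=\sum_{k\in B_s}\lambda_k(v_k^Tp_k-ct_k).$$
Summing (8) with these weights gives $w^Tp_{r_{s+1}}\le b_s+\theta_j\ell_s$, where $\ell_s$ is the length from the start of $B_s$ to the end of $B_{s+1}$.

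We have $\sum_s\ell_s\le2\ell$. Moreover, if $M\ge1$, then $w^Tp_{r_1}-b_M$ is one of the sums in (9) for the whole chain. Telescoping yields
$$\sum_B\Delta_B^+(w)\le\Delta^+(w)+2\theta_j\ell.$$
Integrate over the unit ball, whose volume is at most $2^j$. By (13) and $\Delta\le2\ell$,
$$4\varepsilon_j\ell\le3\cdot2^j\theta_j\ell+2\ell\operatorname{vol}_j\{\Delta\ge\theta_j\ell\}.$$
Since $3\cdot2^j\theta_j\le2\varepsilon_j$, this proves (10) with $i=j$. The claim follows.

*Step 4: conclusion.* The data of the lemma form a $0$-chain, and hence a $\theta_n$-chain. By the claim, some $w$ has $\Delta(w)\ge4^{-n}\varepsilon_n\ell$. On the other hand,
$$v_k^T(p_r-p_k)+ct_k\le v_k^T(p_r-p_K)\le\|p_r-p_K\|.$$
Thus $\ell\le4^n\varepsilon_n^{-1}\max_r\|p_r-p_K\|$. The inequality $4^n\le2^{6^n}$ completes the proof. ∎

**Proof of Theorem 2.2.** In both cases all iterates lie in $\mathcal L(x_0)$. Write $G_k=\|g_k\|$.

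In case (i), (2) and (4) give $f_k-f_{k+1}\ge cG_k\|x_{k+1}-x_k\|$. By convexity, for $r>k$,
$$g_k^T(x_k-x_r)\ge f_k-f_r\ge cG_k\|x_{k+1}-x_k\|.$$
Apply Lemma 2.4 with $v_k=g_k/G_k$ to each finite initial part of the run.

In case (ii), extend a finite run by repeating its last point. Put $a=\gamma c_1\underline\alpha$, $b=c_2\bar\alpha$ and $q=1+Lb$. Then
$$f_{k+1}\le\max_{0\le j\le\min\{k,N\}}f_{k-j}-aG_k^2,\qquad\|x_{k+1}-x_k\|\le bG_k,\qquad G_{k+1}\le qG_k.\tag{14}$$

Let $k_0=0$, and let $k_{j+1}$ maximize $f_i$ over $k_j+N+1\le i\le k_j+2N+1$. By (14), the maximum of $N+1$ consecutive values bounds all later values. Hence $f_i\le f_{k_j}$ for all $i\ge k_j$.

Fix $k=k_j$ and $m=k_{j+1}$. Since $m-1-N\ge k$, (14) gives
$$f_k-f_m\ge aG_{m-1}^2\ge aq^{-2}G_m^2,\qquad t_j:=\sum_{i=k}^{m-1}\|x_{i+1}-x_i\|\le C_1G_k,$$
where $C_1=(2N+1)bq^{2N}$. By (7),
$$G_k^2-2G_kG_m\le\|g_k-g_m\|^2\le2L(f_k-f_m)+2LC_1G_kG_m.$$
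Using $2(1+LC_1)G_kG_m\le\frac12G_k^2+2(1+LC_1)^2G_m^2$, we obtain
$$G_k^2\le C_2(f_k-f_m),\qquad C_2=4L+4(1+LC_1)^2q^2/a.$$
Therefore $f_{k_j}-f_{k_{j+1}}\ge cG_{k_j}t_j$ with $c=\min\{1,1/(C_1C_2)\}$.

As in case (i), convexity lets us apply Lemma 2.4 to the points $p_j=x_{k_j}$ and the numbers $t_j$, for as long as $G_{k_j}>0$. The sum of the $t_j$ is the length of the whole run. ∎

**Proof of Corollary 2.3.** If $N=0$, case (i) applies. If $\bar\alpha<\infty$, case (ii) applies by Lemma 2.1. So the path has finite length and the iterates converge. Since $\|x_{k+1}-x_k\|\ge\underline\alpha c_1\|g_k\|$, the gradient norms are summable. The limit is therefore stationary, and by H3 it is a minimizer. ∎

## Appendix B

### B.1 A non-convergent run

The minimizers in this example form the interval $[-1,1]$. The algorithm takes a short step on one side of it and measures a very small curvature. The next BB step then jumps to the other side.

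**Proof of Theorem 3.1.** Put
$$r_j=2^{-j},\qquad\ell_0=\frac4{1-\gamma},\qquad G_0=G_0'=\frac{\ell_0}{\alpha^{\rm init}}.$$
For $j\ge1$, define successively
$$G_j=\frac{r_jG_{j-1}}{1600\,\ell_0},\qquad\delta_j=\frac{(1-\omega)\ell_{j-1}G_j}{G_{j-1}'+G_j},$$
$$\ell_j=2+r_j-\delta_j+r_{j+1},\qquad G_j'=\frac{\ell_jG_j}{\ell_j+(1+\omega)\delta_j}.$$
Induction gives $0<\delta_j\le r_j/800$, $\ 2<\ell_j\le\ell_0$, and $G_{j+1}<G_j/2\le G_j'<G_j$.

*The function.* Let $f(x)=\psi(|x|-1)$, where $\psi=0$ on $(-\infty,0]$ and $\psi'=G_0$ on $[1,\infty)$. On $(0,1]$, let $\psi'$ interpolate linearly between $\psi'(1)=G_0$ and the values
$$\psi'(r_j)=G_j,\qquad\psi'(r_j-\delta_j)=G_j'\qquad(j\ge1).$$
Then $\psi'$ is continuous and non-decreasing. Its slope is at most $2G_0$ on $[r_1,1]$. The slope equals $(1+\omega)G_j'/\ell_j\le G_0$ on $[r_j-\delta_j,r_j]$, and it is at most $4G_j/r_j\le G_0$ on $[r_{j+1},r_j-\delta_j]$. Since $f$ is also coercive, H1–H3 hold.

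*The trial steps.* We claim that the run from $x_0=\ell_0-3/2$ is
$$x_{2j-1}=(-1)^j(1+r_j),\qquad x_{2j}=(-1)^j(1+r_j-\delta_j)\qquad(j\ge1).\tag{15}$$
The first trial displacement has length $\alpha^{\rm init}G_0=\ell_0$, so it reaches $x_1=-3/2$. In one dimension both BB step sizes equal $s_k/y_k$.

At $k=2j-1$, formula (1) gives $d_k=-(1-\omega)g_k$, and $s_k/y_k=\ell_{j-1}/(G'_{j-1}+G_j)$. The trial displacement has length $\delta_j$.

At $k=2j$, formula (1) gives $d_k=-(1+\omega)g_k$, and $s_k/y_k=\delta_j/(G_j-G_j')$. The trial displacement has length $\ell_j$. Both displacements agree with (15).

*Acceptance.* The first step is accepted because $f_0-f_1\ge G_0(\ell_0-7/2)\ge\gamma G_0\ell_0$.

Next, $f_{2j-2}\ge r_jG_{j-1}/8$ for all $j\ge1$. For $j=1$ this follows from $f_0\ge G_0/2$. For $j\ge2$, the interval $[r_j,r_{j-1}-\delta_{j-1}]$ has length at least $r_j/2$, and the mean of $\psi'$ on it is at least $G_{j-1}/4$.

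Let $k\in\{2j-1,2j\}$. Since $N\ge2$, the maximum in (3) includes $f_{2j-2}$. Since $\eta_k\ge0.01$ and $f\ge0$,
$$R_k\ge\frac{r_jG_{j-1}}{800}=2\ell_0G_j\ge f_{k+1}+\gamma|g_k|\,|x_{k+1}-x_k|.$$
Here we used $f_{k+1}\le G_j$, $|g_k|\le G_j$ and $|x_{k+1}-x_k|\le\ell_0$. So every trial step is accepted, and the run is (15). ∎

### B.2 From paths to convex functions

The next lemma turns a finite path into a run on a convex function. It uses the standard device of smoothing a maximum of affine functions. A much more general interpolation theory is developed in [7].

**Lemma B.1.** *Let $x_0,\dots,x_K$ lie in the open unit ball. Suppose that vectors $v_k$ satisfy*
$$v_k^T(x_k-x_i)>\gamma\,v_k^T(x_k-x_{k+1})>0\qquad(k<i\le K).\tag{16}$$
*Then there is a $C^\infty$ function satisfying H1–H3 with $D\le4$ such that, for every $k<K$, $g_k$ is a positive multiple of $v_k$ and $f_{k+1}\le f_k+\gamma g_k^T(x_{k+1}-x_k)$.*

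**Proof.** Choose $a_k$ strictly between $\gamma v_k^T(x_k-x_{k+1})$ and $\min_{i>k}v_k^T(x_k-x_i)$. For $\delta>0$, put
$$A_k(x)=\delta^k\big(v_k^T(x-x_k)+a_k\big),\qquad\varphi(x)=\max\{0,\ A_0(x),\dots,A_{K-1}(x),\ a_0(\|x\|-1)\}.$$
Each $A_k$ is positive at $x_k$ and negative at all later points. For small $\delta$, it follows that $\varphi=A_k$ near $x_k$ for $k<K$, and that $\varphi=0$ near $x_K$.

With $a_K=0$, the required decrease reads $\delta a_{k+1}\le a_k-\gamma v_k^T(x_k-x_{k+1})$. This also holds for small $\delta$.

Let $f$ be the convolution of $\varphi$ with an even $C^\infty$ probability density of sufficiently small support. Then $f$ is convex and equals $\varphi$ near every $x_k$. Its gradient is Lipschitz because $\varphi$ is Lipschitz. Jensen's inequality gives $f\ge\varphi$, and $f(x_0)=a_0$. Hence $\mathcal L(x_0)$ lies in the ball of radius $2$. ∎

### B.3 The doubly exponential lower bound

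Fix $\gamma'\in(\gamma,1)$ and a unit vector $e$, which we regard as vertical. A *wave with error $\epsilon$* is an infinite sequence $(x_k,v_k,\tau_k)$, with weights $\tau_k>0$, that has the following properties.

**W1** For some $K\ge1$ and $h>0$, we have $(x_{k+K},v_{k+K},\tau_{k+K})=(x_k-he,v_k,\tau_k)$ for all $k$.

**W2** For each $k$, the vectors $v_k$ and $(x_k-x_{k+1})/\tau_k$ lie within $\epsilon$ of a common unit vector, and $v_k^Te>0$.

**W3** We have $v_k^T(x_k-x_i)\ge\gamma'\tau_k$ for all $i>k$.

The *ratio* of the wave is $\Lambda=(\tau_0+\dots+\tau_{K-1})/h$. It is roughly the distance travelled per unit of descent. Translation, and multiplication of all $x_k$ and $\tau_k$ by one positive factor, preserve the error and the ratio.

One extra dimension allows the ratio to be nearly squared. A tiny copy of the wave is carried back and forth along a parabola, and only a small drop is needed at each turn.

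**Lemma B.2.** *Suppose that $\mathbb R^n$ contains a wave with error $\epsilon$ and ratio $\Lambda$. Let $b>0$ satisfy $b^2\Lambda\ge1$ and $\epsilon+6b\le1$. Then $\mathbb R^{n+1}$ contains a wave with error $\epsilon+6b$ and ratio at least $2b^2\Lambda^2$.*

**Proof.** Translate so that $x_0=0$, and put
$$T_k=\sum_{i<k}\tau_i,\qquad\xi_k=x_k+\frac{T_k}\Lambda e,\qquad\kappa_k=v_k^Te,\qquad\sigma=\frac1{b\Lambda}\le b,\qquad h'=\frac{\sigma^2}{2b}.$$
The sequence $\xi_k$ is periodic and vanishes at multiples of $K$. Also $0<\kappa\le\kappa_k\le2$ for some $\kappa$.

Take a large multiple $M$ of $K$, and rescale the wave so that $T_M=1/b$. Then $r=\max_k\max\{\|\xi_k\|,\tau_k\}$ tends to zero as $M\to\infty$, while $\kappa$, $\sigma$ and $h'$ do not change.

*Construction.* Let $e'$ be the new coordinate vector. The new wave consists of passes $p=0,1,\dots$. Put $z_k=bT_k$ in even passes and $z_k=1-bT_k$ in odd passes. Pass $p$ visits the points
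$$X_{p,k}=\xi_k-(bz_k^2+ph')e+z_ke',\qquad0\le k\le M.$$
For $k<M$, assign to $X_{p,k}$ the weight $\tau_k$ and the vector
$$V_{p,k}=v_k+\kappa_k\big(2bz_k-(-1)^p\sigma\big)e'.$$
The point after $X_{p,M}$ is $X_{p+1,0}=X_{p,M}-h'e$. Assign to this drop the weight $h'$ and the vector $V_{p,M}=e+2bz_Me'$.

*Property W1.* Two passes and two drops form a period, with descent $2h'$. The ratio is at least $1/(bh')=2b^2\Lambda^2$.

*Property W2.* Within a pass, $v_k$ changes by at most $2(2b+\sigma)\le6b$, and its vertical component is unchanged. The displacement divided by $\tau_k$ changes by at most $1/\Lambda+2b^2+b\le4b$. For a drop, use the unit vector $e$.

*Property W3.* Let $k<M$, and let $X=\xi-(bz^2+p'h')e+ze'$ be a later point, in pass $p'$. Direct expansion gives
$$V_{p,k}^T(X_{p,k}-X)=v_k^T(\xi_k-\xi)+\kappa_k\Big[b(z-z_k)^2+(-1)^p\sigma(z-z_k)+(p'-p)h'\Big].\tag{17}$$

If $X=X_{p,i}$ with $i>k$, then $(-1)^p\sigma(z-z_k)=(T_i-T_k)/\Lambda$. So (17) is at least $v_k^T(x_k-x_i)\ge\gamma'\tau_k$.

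If $p'>p$, the bracket is at least $h'-\sigma^2/(4b)=h'/2$. So (17) is at least $\kappa h'/2-4r$, which exceeds $\gamma'\tau_k$ for large $M$.

Finally, for a drop and any later point $X$,
$$V_{p,M}^T(X_{p,M}-X)=-e^T\xi+b(z-z_M)^2+(p'-p)h'\ge h'-r.$$
This is at least $\gamma'h'$ for large $M$. ∎

**Proof of Theorem 3.2(a).** Choose $b>0$ so small that $\epsilon=13b$ satisfies
$$\epsilon\le\tfrac12,\qquad\gamma(1+\epsilon)^2<\gamma',\qquad\frac{2\epsilon}{1-\epsilon}\le\omega.$$

*The first wave.* Let $m=\lceil16/b^6\rceil$ and $n_0=m+1$. Take an orthonormal basis $e,e_1,\dots,e_m$ of $\mathbb R^{n_0}$. Put $K=m+1$, $h=\sqrt m/b$, and
$$x_k=e_1+\dots+e_k\quad(0\le k\le m),$$
$$(v_k,\tau_k)=(be-e_{k+1},\,1)\quad(k<m),\qquad(v_m,\tau_m)=(e,h).$$
Extend these data by W1. Property W2 holds with error $b$.

For $k<m$, the quantity $v_k^T(x_k-x_i)$ equals $1$ at later points of the same period. It is at least $bh\ge1$ in later periods. For $k=m$ it is at least $h$. So W3 holds, and we have a wave with ratio $\Lambda_0\ge m/h\ge4/b^2$.

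*Adding dimensions.* Apply Lemma B.2 repeatedly, with $b_j=2^{-j}b$ at stage $j=0,1,\dots$. The numbers $\Theta_j=b_j^2\Lambda_j/2$ satisfy $\Theta_0\ge2$ and $\Theta_{j+1}\ge\Theta_j^2$. The error never exceeds $b+6\sum_jb_j=\epsilon$. The hypotheses of the lemma therefore hold at every stage. In dimension $n\ge n_0$ we obtain a wave with error $\epsilon$ and ratio
$$\Lambda\ge2\cdot2^{2^{n-n_0}}.$$

*The run.* Rescale and translate this wave so that a large whole number of periods leads from $e/2$ to $-e/2$, and keep only those periods. The points then lie close to the segment between $\pm e/2$, and so in the open unit ball. The weights sum to $\Lambda$. By W2, the length is at least $(1-\epsilon)\Lambda\ge2^{2^{n-n_0}}$.

By W2 we also have $v_k^T(x_k-x_{k+1})\le(1+\epsilon)^2\tau_k$, so W3 implies (16). Lemma B.1 gives a function with $g_k=\mu_kv_k$ for some $\mu_k>0$. Put
$$\alpha_k=\tau_k/\mu_k,\qquad d_k=(x_{k+1}-x_k)/\alpha_k.$$
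Then (2) holds, and W2 gives $\|d_k+g_k\|\le2\epsilon\mu_k\le\omega\|g_k\|$. ∎

### B.4 The lower bound for the conjugate gradient direction

**Proof of Theorem 3.2(b).** Since $\gamma<1/2$, we can fix $\epsilon>0$ with $1-3\epsilon>\gamma(2+2\epsilon)$.

By Hoeffding's inequality, two independent uniform vectors in $\{\pm n^{-1/2}\}^n$ have inner product exceeding $\epsilon$ in absolute value with probability at most $2\exp(-\epsilon^2n/2)$. A union bound gives unit vectors $\xi_0,\dots,\xi_K$, with $K+1=\lfloor\exp(\epsilon^2n/4)\rfloor$, such that $|\xi_i^T\xi_j|\le\epsilon$ for $i\ne j$.

Put $x_k=\xi_k/2$, and let $u_k$ be the unit vector along $x_{k+1}-x_k$. Define
$$v_0=-u_0,\qquad v_k=\omega u_{k-1}-\nu_ku_k\quad(1\le k<K),$$
where $\nu_k>0$ is chosen so that $\|v_k\|=1$. Such a number exists because $\omega<1$.

For $w=\xi_k-\xi_{k-1}$ and for $w=\xi_k-\xi_{k+1}$, we have
$$1-3\epsilon\le w^T(\xi_k-\xi_i)\le2+2\epsilon\qquad(i>k).$$
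Both vectors therefore satisfy (16). So does $v_k$, which is a positive combination of them, or a positive multiple of the second when $k=0$.

Lemma B.1 gives a function with $g_k=\|g_k\|v_k$ on which every step satisfies (2). The direction $d_0=-g_0$ is a positive multiple of $u_0$. If $d_{k-1}$ is a positive multiple of $u_{k-1}$, then (1) gives
$$d_k=\|g_k\|(\omega u_{k-1}-v_k)=\nu_k\|g_k\|u_k.$$
The path is thus generated by the directions (1) with positive step sizes. Each step has length at least $1/2$, so the total length is at least $K/2\ge\exp(\epsilon^2n/5)$ for large $n$. ∎
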